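\documentclass[11pt]{amsart}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[The Limits of Deviator Detection]{The Limits of Deviator Detection\\ under Perfect Monitoring of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To punish a deviation from an agreed play, the remaining players must find out who is responsible. Berwanger and Ramanujam announced that the synthesis of finite-state strategies that make the deviator common knowledge is effectively solvable when the game state is perfectly monitored, and hence in all repeated games with private monitoring.

We show that this fails when the players reason, as in the exposure game of that paper, under the assumption that at most one of them deviates. The problem is solvable in polynomial time for up to three players, but it is undecidable for four players and two states, and for repeated games with seven players. If each player need only learn the deviator individually, then repeated games with prefix-independent B\"uchi targets admit an exact characterisation, a polynomial-time decision procedure, and finite-state solutions. If knowledge is instead evaluated over all histories, the announced theorem holds, and we improve it to polynomial time. All results concern pure strategies and deterministic signals.
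\end{abstract}

\maketitle

\section{Introduction}

When a wrong note sounds in an orchestra, the musicians at the nearest desks know whose it was, and by the interval everybody does. It would be much harder for all of them to stop on the same beat and point at the culprit. Distributed systems face both tasks. News of a fault has to spread despite the interference of the faulty process, and a reconfiguration may require the other processes to act simultaneously.

The same question arises in repeated games, where an equilibrium is sustained by the threat of punishment. Renault and Tomala~\cite{RT98} studied players who observe their neighbours in a graph and use their actions to pass on the name of a deviator. This leads to a folk theorem on two-connected graphs. For games with states, Bouyer~\cite{Bou18} gave algorithms for equilibria under a public signal, and Bouyer and Thomasset~\cite{BT19} treated players who see the state and send arbitrary messages to their neighbours. Alon et al.~\cite{AGHSS24} considered a different obstacle, that of visible but randomised actions.

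Berwanger and Ramanujam~\cite{BR17} posed the problem for arbitrary private signals. They asked for strategies that produce a play in a given target set and make the identity of any deviator common knowledge among the others. They showed that the problem is undecidable when the state is hidden. Their main result, Theorem~4 of~\cite{BR17}, states that it is effectively solvable when the state is perfectly monitored. The proof is a sketch, with details deferred to a full version, and we know of no later treatment of the problem in this generality.

That theorem has two readings. The exposure game on which its proof rests assumes that at most one player deviates. The formal definition of knowledge in~\cite{BR17}, taken word for word, ranges over all histories. Under this second reading communication is useless, and we show that the problem is solvable in polynomial time (Theorem~\ref{thm:literal}). Our main results concern the first reading, under which the theorem is false.

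Under perfect monitoring of states, detection is solvable in polynomial time for up to three players, and undecidable for four players and two states (Theorem~\ref{thm:players}). With seven players it is undecidable even for repeated games (Theorem~\ref{thm:repeated}). Neither reduction places any constraint on the agreed play. The sketch in~\cite{BR17} tracks epistemic structures with one world for each possible deviator, and this forgets too much. The histories with one and the same deviator can form a disc, which the players refine by communicating, and their success can depend on how fine the disc has become.

We then ask only that each player eventually learn who deviated. This weaker problem is still undecidable with two states. For repeated games, however, we solve it for any number of players and any deterministic private signals, provided that the target is a prefix-independent B\"uchi condition. Solvability is decidable in polynomial time, and finite-state strategies with bounded delay suffice (Theorem~\ref{thm:identify}). The construction also yields common knowledge, for every B\"uchi target, in repeated games where all players immediately notice that somebody has deviated (Corollary~\ref{cor:alarm}).

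Our reductions start from the contractibility of loops, which Gafni and Koutsoupias~\cite{GK99} and Herlihy and Rajsbaum~\cite{HR97} used to prove wait-free task solvability undecidable. We also use the lossy channels of Afek and Gafni~\cite{AG13}, and the idea that short messages suffice in such iterated models~\cite{DFFRT23}. Bollig et al.~\cite{BBFGNS26} recently proved temporal synthesis over a lossy link undecidable. In these undecidability results, a specification checks the outputs against hidden inputs or hidden histories. Our games can check only the current action profile, and in a repeated game the players can retry a failed check as often as they like. Most of our work goes into overcoming these two restrictions.

\section{Games}

We follow the model of~\cite{BR17}. There is a finite set $I$ of at least two players. For a profile $x=(x^i)_{i\in I}$, we write $x^S$ for its restriction to $S\subseteq I$, and $x^{-i}$ for $x^{I\setminus\{i\}}$.

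\paragraph{Game structure.}
Player~$i$ has finite sets $A^i$ of actions and $B^i$ of observations; $A$ and $B$ are the sets of profiles. A game is given by a finite set $V$ of states, an initial state, and a transition function $\gamma\colon V\times A\to V\times B$. We write $\beta^i(v,a)$ for the observation of player~$i$ when $a$ is played at~$v$. It consists of his own action, the new state, and a private \emph{signal}. Thus \emph{all games in this paper have perfect monitoring of states}. A \emph{repeated game} has one state, which we omit from the notation.

A \emph{play} is an infinite sequence of action profiles, and a \emph{history} is a finite one; the states are determined by~$\gamma$. The \emph{view} of player~$i$ at a history is his sequence of observations, and $\tau\sim^i\tau'$ means that he has the same view at $\tau$ and~$\tau'$. A \emph{strategy} maps views to actions. It is \emph{finite-state} if a finite automaton computes it. The \emph{outcome} of a strategy profile is the play that follows it.

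\paragraph{Strategy synthesis.}
An instance consists of a game, given by the full table of~$\gamma$, and a \emph{target} set $W$ of plays, given by a nondeterministic B\"uchi automaton. The target is \emph{trivial} if it contains every play. It is \emph{prefix-independent} if membership is unaffected by adding or removing a finite prefix. The task is to decide whether a finite-state profile with a required property exists and, if so, to construct one.

\section{Deviator detection}

Fix a profile $s$ with outcome~$\pi$. Let $D^i$ be the set of histories that differ from $\pi$ and, in the first round in which they do so, differ only in the action of player~$i$. An \emph{$i$-history} is a history that follows $s^j$ for all $j\neq i$. It is an \emph{$i$-deviation} if it is not a prefix of~$\pi$. A history is \emph{unilateral} if it is an $i$-history for some~$i$. The unilateral histories in $D^i$ are exactly the $i$-deviations. A \emph{deviating play of~$i$} is a play other than $\pi$ that follows~$s^{-i}$.

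Player~$j$ \emph{knows} $D^i$ at a unilateral history $\tau$ if every unilateral $\tau'\sim^j\tau$ lies in~$D^i$. The event $D^i$ is \emph{common knowledge} at $\tau$ if every chain of unilateral histories from $\tau$, with steps $\sim^j$ for players $j\neq i$, stays in~$D^i$. Suppose that $\pi\in W$. We call~$s$
\begin{enumerate}[(i)]
\item a \emph{detection strategy} if, for all $i$, every deviating play of $i$ has a prefix at which $D^i$ is common knowledge;
\item an \emph{identification strategy} if, for all $j\neq i$, every deviating play of $i$ has a prefix at which $j$ knows~$D^i$.
\end{enumerate}
Every detection strategy is an identification strategy.

\subsection{Detection as a coordination problem}

A \emph{verdict rule} for a player assigns to some of his views the name of another player. A profile of such rules is \emph{simultaneous} if, for every $i$, the following two conditions hold. At each $i$-history, either no player $j\neq i$ gives a verdict, or the history is an $i$-deviation and all of them name~$i$. Along each deviating play of $i$, the second case eventually occurs.

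This is the exposure game of~\cite{BR17}, with verdicts recorded as outputs instead of moves. The next statement corresponds to Lemma~2 there, and expresses the usual link between simultaneity and common knowledge~\cite{HM90}.

\begin{lemma}\label{lem:verdict}
A profile with outcome in $W$ is a detection strategy if, and only if, it admits simultaneous verdict rules.
\end{lemma}

\begin{proof}
Given a detection strategy, let $j$ name $i\neq j$ whenever $D^i$ is common knowledge. This depends only on the view of~$j$, and the rules are simultaneous.

Conversely, suppose that all players other than $i$ name $i$ at an $i$-deviation~$\tau$. Let $\tau'\sim^j\tau$ be unilateral, with $j\neq i$. As $j$ observes his own actions, $\tau'$ follows~$s^j$, so it is a $k$-history for some $k\neq j$. Since $j$ names $i$ at $\tau'$, this history is an $i$-deviation at which all players other than $i$ name~$i$. By induction along chains, $D^i$ is common knowledge at~$\tau$.
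\end{proof}

In the protocols below, a player keeps the first verdict that he gives.

\subsection{Knowledge over all histories}

If the word ``unilateral'' is dropped from the definition of knowledge, the players can no longer rely on each other's strategies. The problem then reduces to a condition on single transitions.

\begin{theorem}\label{thm:literal}
If knowledge is evaluated over all histories, the synthesis problem for detection under perfect monitoring of states is solvable in polynomial time.
\end{theorem}

\begin{proof}
Call a transition $(v,a)$ \emph{overt} if the following holds for every player $i$ with at least two actions, every $j\neq i$, and all $c\in A^i$ and $\bar a\in A$:
\[
\beta^j(v,\bar a)=\beta^j(v,(c,a^{-i}))
\ \Longrightarrow\
\bar a^{-i}=a^{-i}\text{ and }(\bar a^i=a^i\Leftrightarrow c=a^i).
\]
We claim that $\pi\in W$ is the outcome of a detection strategy exactly when all its transitions are overt.

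Suppose that they are, and let the players follow $\pi$ whatever they observe. Consider the histories of length $t$ in $D^i$ that agree with $\pi$ before round~$t$. Overtness, applied round by round, shows that this set is closed under $\sim^j$ for $j\neq i$. So every deviation is common knowledge at once.

Suppose that the condition fails in round $t$, with witnesses $i,j,c,\bar a$. Replacing one profile of a history by another that gives $j$ the same observation preserves all states, and so it preserves the view of~$j$. If $\bar a^{-i}\neq a^{-i}$, let $i$ play $c$ in round~$t$, and deviate in round $t+1$ if $c=a^i$. Substituting $\bar a$ in round~$t$ takes every prefix of length at least $t$ outside~$D^i$. Otherwise, some action $c'\neq a^i$ gives $j$ the same observation as~$a^i$. Let $i$ play $c'$ in round~$t$ and his actions from $\pi$ in all other rounds. Substituting $a$ in round~$t$ again gives histories outside~$D^i$. In both cases $j$ never knows~$D^i$.

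It remains to search for an accepting lasso of overt transitions in the product of the game and the automaton. The strategies that follow this lasso are finite-state.
\end{proof}

From now on, knowledge refers to unilateral histories.

\section{Perfect monitoring of states}

Our first main result determines the number of players at which the problem becomes undecidable.

\begin{theorem}\label{thm:players}
Under perfect monitoring of states, the synthesis problems for detection and for identification are
\begin{enumerate}[\rm(i)]
\item solvable in polynomial time for at most three players;
\item undecidable for four players, even with two states and the trivial target, whether or not strategies must be finite-state.
\end{enumerate}
\end{theorem}

Part~(i) uses the classical argument that a third party cannot settle a dispute between the other two~\cite{PSL80}.

\begin{proof}[Proof of Theorem~\ref{thm:players}(i)]
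With three players, call $(v,a)$ \emph{clear} if, for all distinct $i,j,k$, all $c\in A^i\setminus\{a^i\}$ and all $\bar c\in A^k$,
\[
\beta^j(v,(c,a^{-i}))\neq\beta^j(v,(\bar c,a^{-k})).
\]
If the players follow a play of clear transitions, both remaining players can name the deviator in the round in which he first deviates. By Lemma~\ref{lem:verdict}, this is detection.

Conversely, suppose that equality holds at some transition of the outcome. We obtain an $i$-deviation $\tau$ and a $k$-history $\tau'\sim^j\tau$, which end in the same state. Extend both by the same profile: $j$ follows his strategy, $k$ plays what $s^k$ prescribes at~$\tau$, and $i$ plays what $s^i$ prescribes at~$\tau'$. The extensions are again an $i$-deviation and a $k$-history that $j$ cannot distinguish. Repeating this forever, we see that identification fails.

With two players, omit $k$ and compare with $\beta^j(v,a)$. In either case, it suffices to find an accepting lasso of clear transitions.
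\end{proof}

\subsection{Contractible loops}

We use the geometric form of the Novikov--Boone theorem on the word problem, and identify complexes with their geometric realisations.

\begin{theorem}[see \cite{Sti93,GK99,HR97}]\label{thm:loops}
It is undecidable whether a given closed edge path $L$ in a finite two-dimensional simplicial complex $X$ is contractible in~$X$.
\end{theorem}

We may assume that $L$ is a simple cycle with at least four edges: attach a triangulated cylinder along $L$ and pass to its free end. Cut $L$ into consecutive arcs $X_1,\dots,X_4$, each with at least one edge, and put $X_0=X$. Let $Q=Q_0=[0,4]^2$, with the maximum norm. Let $Q_1,\dots,Q_4\subseteq Q$ be the closed strips of width one along the sides of $Q$, in cyclic order. The indices of $X_e$ and $Q_e$ are read modulo~$5$.

\begin{lemma}\label{lem:loops}
\begin{enumerate}[\rm(a)]
\item Let $P_1P_2P_3P_4$ be a contractible loop in a space $Y$, and let $f\colon Y\to X$ be continuous. If there is $\lambda\in\{1,-1\}$ with $f(P_e)\subseteq X_{\lambda e}$ for $e=1,\dots,4$, then $L$ is contractible.
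\item If $L$ is contractible, there are $\delta>0$ and, for each $r\in Q$, a vertex $\xi_r$ and a simplex $\sigma_r$ of $X$ such that $\sigma_r\in X_e$ whenever $r\in Q_e$, and $\xi_r\in\sigma_{r'}$ whenever $\|r-r'\|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consecutive arcs meet in exactly one point. So $f\circ P_e$ runs between the two ends of its arc, and is homotopic to that arc with the ends fixed. Hence the image of the loop is homotopic to $L$ or to its reverse.

(b) Take a continuous map $[1,3]^2\to X$ that sends the four sides onto the four arcs. Compose it with the coordinatewise projection of $Q$ onto $[1,3]^2$. The result $f$ maps $Q_e$ into~$X_e$. Let $\sigma_r$ be the smallest simplex containing~$f(r)$. By the Lebesgue number lemma, there is $\delta>0$ such that $f$ maps the closed $\delta$-ball around each $r$ into the open star of some vertex~$\xi_r$. This vertex belongs to $\sigma_{r'}$ for every $r'$ in the ball.
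\end{proof}

In both of our reductions, every player has an action \emph{idle}, and his other actions are called \emph{active}. Each active action comes in two copies, which have the same effect on the state and on all signals. Exchanging one copy for the other is a deviation that nobody else can notice. Therefore, even with the trivial target, \emph{the outcome of an identification strategy is the play in which everybody is always idle}. We do not distinguish the copies any further.

\subsection{Four players}

Let $\Gamma$ be the bipartite graph that joins $u\in\{0,2,4\}^2$ to $v\in\{1,3\}^2$ when $u-v\in\{1,-1\}^2$. We draw its edges as segments in~$Q$. Let $p_1,p_2,p_3,q$ be new symbols. A first deviation will deliver a list of signals, called an \emph{opening}.
\begin{itemize}
\item An opening of player~4 sends to players $1,2,3$ either $(u,v,e)$, where $0\le e\le4$ and $uv$ is an edge of $\Gamma$ inside $Q_e$, or $(p_e,q,e+1)$, where $1\le e\le3$.
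\item An opening of player~2 sends $(p_e,e,2)$ to players $1,3,4$, where $1\le e\le3$.
\item An opening of player~1 sends $(1,e,1)$ to players $2,3,4$, where $0\le e\le4$.
\end{itemize}
The last family keeps player~3 in doubt about the deviator. The openings with a symbol $p_e$ will force him to report his signal truthfully.

The active actions are as follows, with messages $m^1,m^2\in\Z_3$.
\begin{itemize}
\item Player~1 has \emph{kill}, \emph{wait}, $\mathit{talk}(m^1)$, and $\mathit{test}(\xi)$, where $\xi$ is a vertex of $X$ or one of $p_1,p_2,p_3$.
\item Player~2 has the pairs $(m^2,\sigma)$, where $\sigma$ is a simplex of $X$ or is empty.
\item Player~3 has \emph{talk} and $\mathit{test}(\varepsilon)$, where $0\le\varepsilon\le4$.
\item Player~4 chooses whether to \emph{accuse}, and which of players 1 and~2 \emph{hear} the other; at least one must hear.
\end{itemize}
Each active action of player 1, 2 or~4 also names one of his openings. The \emph{mode} of player 1 or~3 is talk or test, according to his action, or pause if he is idle or waits.

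There are two states, \emph{on} and \emph{off}. The game starts at on. The state off is absorbing, and all signals in rounds played there are blank. A \emph{crash} is a move to off with blank signals. At on, the first applicable rule below is used. Unless it says otherwise, the state remains on and signals are blank.
\begin{enumerate}[(R1)]
\item If player~1 kills, the game crashes.
\item If nobody is active, nothing happens. If only player~3 is active, the game moves to off and sends $3$ to everybody. If the only active player is 1, 2 or~4, his opening is delivered.
\item If players 1 and~3 have different modes, the game crashes. If both pause, nothing happens.
\item If both talk and $m^1\neq m^2$, each of players 1 and~2 who hears receives the other's message. If both talk and $m^1=m^2$, nothing happens when player~4 accuses, and otherwise the game crashes.
\item If both test, the game moves to off. It sends $4$ to everybody if $\xi\in\sigma\in X_\varepsilon$, or if $\sigma\neq\emptyset$ and $\xi=p_{\varepsilon-1}$. It sends $2$ to everybody if player~4 accuses and $\xi=p_\varepsilon$. Otherwise it crashes.
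\end{enumerate}
An equation with an undefined symbol $p_e$ is false. In (R4) and (R5), an idle player 2 or~4 is treated as playing some fixed active action.

\begin{lemma}\label{lem:four-yes}
If $L$ is contractible, this game has a finite-state detection strategy.
\end{lemma}

\begin{proof}
Choose $R$ with $3^{-R}\le\delta$. A player is idle until he receives a signal from an opening, and active afterwards. Players 1 and~3 talk for $2R$ rounds and then test. Player~3 tests with the number he received. Player~4 accuses exactly if he received~$2$. Player~2 uses $\sigma=\emptyset$ if he received~$1$. Player~1 with signal $p_e$ sends message $0$ and tests with~$p_e$. Player~2 with signal $q$ sends message $1$ and uses a nonempty simplex.

If player 1 or~2 receives a point, he spends $R$ rounds on each of its coordinates. He keeps an integer $x$, initially that coordinate, and sends $x\bmod3$. From a message he infers the other player's integer $x'\in\{x-1,x+1\}$ and replaces $x$ by $x+2x'$. If he hears nothing, he replaces $x$ by~$3x$. Since at least one of the two hears, their integers continue to differ by exactly one, so their messages always differ.

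Dividing the final integers by $3^R$ gives points $r$ and $r'$ at distance~$3^{-R}$. Both lie in the unit square with diagonal $uv$, and hence in~$Q_e$. Player~1 tests with $\xi_r$, and player~2 with~$\sigma_{r'}$. By Lemma~\ref{lem:loops}(b), $\xi_r\in\sigma_{r'}\in X_e$.

Thus every deviation of player~4 ends with the public signal~$4$. A deviation of player~2 survives the talk rounds, because player~4 accuses, and ends with signal~$2$. A deviation of player~3 is announced at once. After a deviation of player~1, players 2 and~4 are active, $\sigma$ is empty, and there is no accusation. So the game crashes, at the latest when player~3 tests. The players name the announced player, or player~1 after a crash. These verdicts are simultaneous.
\end{proof}

For the converse, we use the \emph{square complex} of a graph, obtained by attaching a disc along every closed walk of length four. It has been used to study homomorphisms from grids in~\cite{GJKS18,CGHO25}.

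\begin{lemma}\label{lem:four-no}
If this game has an identification strategy, then $L$ is contractible.
\end{lemma}

\begin{proof}
Fix such a strategy. A \emph{trap} at time $t$ consists of views $z_0,\dots,z_4$ of player~3, views $y_1,y_2,y_3$ of player~1, and a graph $G_0$ with subgraphs $G_1,\dots,G_4$. The edges of $G_0$ join views of player~1 to views of player~2, and it has no isolated vertices. We require the following, where all histories have length $t$ and end in state on.
\begin{enumerate}[(a)]
\item There is a closed walk $P_1P_2P_3P_4$, contractible in the square complex of~$G_0$, in which $P_e$ is a walk of positive length in~$G_e$.
\item For each edge $uv$ of $G_e$, $0\le e\le4$, some $4$-deviation has views $u,v,z_e$.
\item For $1\le e\le3$, some $2$-deviation has views $y_e,z_e$, and some $4$-deviation has views $y_e,z_{e+1}$.
\item Each $z_e$ is the view of player~3 at some $1$-deviation.
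\end{enumerate}
The openings give a trap at time~$1$. Indeed, the edges of $\Gamma$ inside a strip $Q_e$ form a path between two corners of~$Q$. Moreover, $\Gamma$ is a plane graph whose bounded faces are four-cycles, so its square complex is simply connected.

Consider any trap. At a history in (b) or~(c), the deviator cannot cause a crash. Otherwise, player~3 would forever have the same view as in the corresponding history of~(d) followed by a kill. By (R1) and (R3), it follows that player~1 does not kill at these histories, and has the same mode as player~3. The view $z_0$ occurs with every view of player~1 in~$G_0$, each $z_e$ occurs with one of these, and $y_e$ occurs with~$z_e$. Hence all these views prescribe the same mode.

\emph{Pause.} At each history of the trap, let the deviator be idle if all others are idle, and active otherwise; player~1 uses wait. Nothing happens, and we obtain a trap at time $t+1$.

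\emph{Talk.} As player~4 need not accuse, we have $m^1\neq m^2$ at all $4$-deviations of the trap. Write $u^0$ for the view $u$ extended by a round with a blank signal, and $u^v$ for $u$ extended by the message prescribed at~$v$. Player~4 can produce each edge of the path
\[
u^0,\ v^u,\ u^v,\ v^0 .
\]
Replace every edge $uv$ of $G_e$ by this path to obtain~$G'_e$. Extend each $y_e$ and $z_e$ by a round with a blank signal. Then (b) holds. For~(c), let player~2 choose $m^2=m^1$ in his deviation, and let player~4 withhold the message from player~1 in his. For~(d), let player~1 talk with $m^1\neq m^2$.

For~(a), it suffices to show that the replacement sends each closed walk $u,v,\bar u,\bar v$ to a contractible one. The messages at $\{u,\bar u\}$ and those at $\{v,\bar v\}$ form disjoint subsets of~$\Z_3$, so one of these subsets is a singleton. By symmetry, assume that $v$ and $\bar v$ send the same message. Put $c=u^v=u^{\bar v}$ and $\bar c=\bar u^v=\bar u^{\bar v}$. The new walk is
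\[
v^0,\ c,\ v^u,\ u^0,\ \bar v^u,\ c,\ \bar v^0,\
\bar c,\ \bar v^{\bar u},\ \bar u^0,\ v^{\bar u},\ \bar c,\ v^0 .
\]
Removing the closed walks of length four at $c$ and at $\bar c$ leaves a third closed walk of length four. So we again have a trap at time $t+1$.

\emph{Test.} Let $\varepsilon_e$ be the number played at~$z_e$. In the $2$-deviation of~(c), player~2 may choose $\sigma=\emptyset$. So $\varepsilon_e\in\{1,2,3\}$, and $p_{\varepsilon_e}$ is played at~$y_e$. In the $4$-deviation, player~4 need not accuse, so $\varepsilon_{e+1}=\varepsilon_e+1$. As this holds for $e=1,2,3$, we get $\varepsilon_e=e$ for $1\le e\le4$.

An edge of $G_e$ must produce signal $4$ with both $\varepsilon=e$ and $\varepsilon=\varepsilon_0$. If $\varepsilon_0\neq0$, this is impossible when $X_e$ is the arc opposite to~$X_{\varepsilon_0}$. Hence $\varepsilon_0=0$, and no symbol $p_e$ is played on~$G_0$. The prescribed actions therefore satisfy $\xi(u)\in\sigma(v)\in X_e$ on every edge $uv$ of~$G_e$.

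Map $u$ to $\xi(u)$, map $v$ to the barycentre of $\sigma(v)$, and extend linearly along edges. A closed walk $u,v,\bar u,\bar v$ is mapped into the union of the simplices $\sigma(v)$ and~$\sigma(\bar v)$. They share a nonempty face, so their union is contractible. The map thus extends to the square complex, and $L$ is contractible by Lemma~\ref{lem:loops}(a).

It remains to see that the test case occurs. Otherwise we obtain traps at all times, and their views $z_0$ extend one another. By K\"onig's lemma, some deviating play of player~4 gives player~3 these views. By~(d), he never knows~$D^4$ along it, a contradiction.
\end{proof}

The game is computable from $X$ and $L$. So Theorem~\ref{thm:loops} and Lemmas \ref{lem:four-yes} and~\ref{lem:four-no} prove Theorem~\ref{thm:players}(ii).

\section{Repeated games}

The preceding reduction used its second state to make mistakes irreversible. In a repeated game, the players can try one protocol after another and keep whatever they learn. This makes identification tractable, but detection remains undecidable.

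\subsection{Undecidability of detection}

\begin{theorem}\label{thm:repeated}
The existence of a detection strategy is undecidable for repeated games with seven players and the trivial target, whether or not strategies must be finite-state.
\end{theorem}

The players are $0$, the \emph{talkers} $1,2,3$, and the \emph{timers} $4,5,6$. A deviation of player~0 will soon be known to everybody, but the timers will learn its date only approximately. As with the temporal imprecision of~\cite{HM90}, a chain of ever later deviations then leads back to the agreed play. We arrange that the players can cut this chain exactly when $L$ is contractible.

A \emph{mesh} is a finite triangulation of $Q$ in which every $Q_e$ is a subcomplex, with vertices coloured so that each triangle has the colours $1,2,3$. The initial mesh $\Delta_0$ cuts every unit square along its rising diagonal, and colours a vertex by the sum of its coordinates modulo~$3$. Let
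\[
F=\bigl\{(x,y,\tfrac{x+y}{2}) : x,y\in\{0,1,2\},\ x+y\le2\bigr\}.
\]
A \emph{cell} of a mesh is a tuple $w=(w^1,\dots,w^6)$ such that $(w^4,w^5,w^6)\in F$, and $w^1,w^2,w^3$ are the vertices, listed by colour, of a triangle inside $Q_{w^4-w^5}$. Fix a cell $o$ of $\Delta_0$ with $o^4=o^5=o^6=0$.

An active action of player $j\neq0$ contains a number $n^j\in\{0,\frac12,1,\dots,23\}$. For a talker, it also contains a message in $\Z_3^2$ and a vertex $\xi^j$ of~$X$. The actions of players $1,\dots,6$ are \emph{regular} if
\begin{itemize}
\item all six are active, and any two of their numbers differ by at most~$2$;
\item $n^4$ and $n^5$ are integers, and $n^6=(n^4+n^5)/2$;
\item $\{\xi^1,\xi^2,\xi^3\}$ is a simplex of $X_{n^4-n^5}$.
\end{itemize}
An active action of player~0 consists of a cell $w$ of~$\Delta_0$, bits $c^1,\dots,c^6$, and a \emph{delivery pattern}. The pattern says which talkers hear which. Of any two talkers, at least one must hear the other. The signals are as follows.
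\begin{enumerate}[(S1)]
\item If player~0 is idle, everybody receives the set of active players.
\item If only player~0 is active, each $j\neq0$ receives $w^j$, except that a timer with $w^j=1$ receives the empty set, as on the idle play.
\item Otherwise, an idle player $j$ receives~$o^j$. An active player $j\neq0$ receives a bit and, if he is a talker, the messages of the active talkers he hears. If the actions are not regular, his bit is~$c^j$. If they are regular, all six players receive the same bit: $1$ if $n^4\le3$, $0$ if $n^4\ge20$, and $c^1$ otherwise.
\end{enumerate}
Player~0 receives a blank signal in (S2) and~(S3).

\begin{lemma}\label{lem:seven-yes}
If $L$ is contractible, this game has a finite-state detection strategy.
\end{lemma}

\begin{proof}
Player~0 is always idle. Every other player is idle until his first signal other than the empty set, and active afterwards. A player who receives a singleton $\{j\}$ names~$j$, and one who receives a larger set names~$0$. This exposes each deviator $j\neq0$ at once.

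Suppose that player~0 first deviates in round $t_0$, with cell~$w$. The three talkers are active from the next round on, so he is exposed as soon as he is idle again. It remains to treat the rounds in which he stays active.

Each player $j\neq0$ computes a \emph{date} $d^j$ from his first signal other than the empty set. For a talker, it is the round of that signal. For a timer, it is the round plus the number received. Thus $d^j=t_0$ for talkers and $d^j=t_0+w^j$ for timers. This includes a timer with $w^j=1$, who receives $o^j=0$ in round $t_0+1$.

Choose $R$ with $2^{-R}\le\delta$, and divide time into blocks of $R+1$ rounds. Consider a block that starts after round~$T$. A player who already has a date then has \emph{level} $\ell^j=d^j-T+22$ in this block. The others have no level. Components of active actions that we do not specify are fixed arbitrarily.

In the first $R$ rounds, talkers with a level run approximate agreement, separately in each coordinate, starting from their vertices~$w^j$. In each coordinate, their integers lie in a set $\{x,x+1\}$, and they send them modulo~$3$. A talker who hears a value different from his own replaces his integer by $2x+1$. Otherwise he doubles it. The values $2x$ and $2x+2$ cannot both result, since of any two talkers one hears the other. So the integers again differ by at most one.

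After division by $2^R$, the talkers hold points $r^1,r^2,r^3$ at distance at most $\delta$ from each other. These lie in the unit square of the initial triangle, and hence in $Q_{w^4-w^5}$. By Lemma~\ref{lem:loops}(b), the vertices $\xi_{r^j}$ all belong to $\sigma_{r^1}\in X_{w^4-w^5}$.

In the last round, talker $j$ plays $\xi_{r^j}$, and every player with $0\le\ell^j\le23$ plays $n^j=\ell^j$. A player then names $0$ if $\ell^j<2$, or if $2\le\ell^j<22$ and he has just received bit~$1$. Otherwise he gives no new verdict. To check simultaneity, put $\ell=t_0-T+22$, so that $\ell\le\ell^j\le\ell+2$.
\begin{itemize}
\item If $\ell\ge22$, nobody gives a verdict.
\item If $\ell<0$, all six players have a level below $2$, and they name~$0$.
\item If $0\le\ell\le21$, all six have a level, and their last actions are regular. So they receive the same bit. If some $\ell^j<2$, then $n^4\le3$ and the bit is~$1$. If some $\ell^j\ge22$, then $n^4\ge20$ and the bit is~$0$. Hence each player names $0$ exactly if the bit is~$1$.
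\end{itemize}
Eventually $\ell<0$, so a verdict is given. Negative levels need not be told apart, so both the strategies and the verdict rules are finite-state.
\end{proof}

For the converse, fix any profile whose outcome is the idle play. A \emph{node} of a mesh is a pair $(j,w^j)$, where $w$ is a cell. A \emph{copy} at time $t$ is a map $h$ from the cells of some mesh to the $0$-histories of length $t$ such that
\[
w^j=\bar w^j\ \Longrightarrow\ h(w)\sim^j h(\bar w)\qquad(1\le j\le6).
\]
A copy gives each node a view, and hence an action. We call a cell regular if its six actions are regular.

The \emph{trace} of a history is the triple of views of the timers. We also speak of the trace of a cell in a copy. Two traces are \emph{linked} if they are related by the transitive closure of ``both occur in one copy''. Any two points of $F$ are connected by steps that preserve a coordinate. So $0$-histories with linked traces are connected by a chain of $0$-histories with steps $\sim^4,\sim^5,\sim^6$.

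The \emph{continuation} of a trace by bits $c^4,c^5,c^6$ adds one round, in which timer $j$ follows his strategy and receives $o^j$ if he is idle, and the bit $c^j$ if he is active. An assignment of bits to the nodes of a copy is \emph{sound} if, on every regular cell, the six bits are equal and have a value that (S3) permits there.

\begin{lemma}\label{lem:refine}
Given a copy at time $t$ and a sound assignment, there is a copy at time $t+1$ in which the trace of every original cell occurs, continued by the assigned bits.
\end{lemma}

\begin{proof}
Let $h$ be the copy and $\Delta$ its mesh. We subdivide $\Delta$ as in~\cite{AG13}. For a pair of colours $i,j$, replace each edge $uv$ with these colours by a path $u,v',u',v$, where $u'$ has the colour of $u$ and $v'$ that of~$v$. Join the new vertices to the third vertex of each adjacent triangle. We read $u'$ as $u$ having heard $v$, and $v'$ as $v$ having heard~$u$. The three parts of a triangle then correspond to the three ways in which at least one of $i,j$ hears the other.

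Doing this for the three pairs in turn gives a mesh~$\Delta'$. Each of its vertices determines a parent vertex of the same colour in $\Delta$, and the set of vertices of $\Delta$ that it has heard. Each of its triangles lies in the triangle spanned by the three parents, and determines a delivery pattern.

A cell $w'$ of $\Delta'$ has a parent cell $w$ with the same timer coordinates. Let $h'(w')$ extend $h(w)$ by a round in which player~0 plays $o$, the bits assigned to the nodes of~$w$, and the pattern of~$w'$. An idle player $j$ receives~$o^j$, whether (S2) or (S3) applies. An active player receives the bit of his parent node, by soundness. An active talker also receives the messages of the active vertices he hears. So the new view of $j$ depends only on~$w'^j$, and $h'$ is the required copy.
\end{proof}

The \emph{preferred bit} of a trace $\varphi$ is $1$ if player~4 is about to play an active action with $n^4\le11$, and $0$ otherwise. Let $\varphi^+$ be the continuation of $\varphi$ in which all three bits equal the preferred bit. The next lemma shows that retrying does not help.

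\begin{lemma}\label{lem:link}
Suppose that $L$ is not contractible. If $\varphi$ and $\psi$ are linked, then so are $\varphi^+$ and~$\psi^+$.
\end{lemma}

\begin{proof}
It suffices to treat two traces in the same copy.

Suppose first that all its cells are regular. At a cell with timer coordinates $(x,y,\frac{x+y}2)$ we have $n^4=g(x)$ and $n^5=\bar g(y)$, for some integer functions $g$ and~$\bar g$. The sum $g(x)+\bar g(y)=2n^6$ depends only on $x+y$. Therefore
\[
g(1)+\bar g(0)=g(0)+\bar g(1),\qquad
g(2)+\bar g(0)=g(1)+\bar g(1)=g(0)+\bar g(2).
\]
So $g$ and $\bar g$ are affine with a common integer slope~$\lambda$, and $n^4-n^5=\lambda(x-y)+\mu$ for a constant~$\mu$. The difference $x-y$ takes all integer values from $-2$ to~$2$, and $|n^4-n^5|\le2$. Hence either $\lambda=0$, or $\lambda=\pm1$ and $\mu=0$.

In the second case, the vertices played by the talkers define a simplicial map from the mesh to $X$ that sends $Q_e$ into~$X_{\lambda e}$. By Lemma~\ref{lem:loops}(a), applied to the boundary of $Q$, the loop $L$ would be contractible. So $\lambda=0$, and all cells have the same~$n^4$. Assigning their common preferred bit to all nodes is sound, and Lemma~\ref{lem:refine} gives the claim.

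Now suppose that some cell is not regular. We first show that all continuations of the trace of such a cell $w_*$ are linked. Take two triples of bits, $c$ and~$\bar c$. For each cell $w$ of $\Delta_0$, extend $h(w_*)$ by a round in which player~0 plays $o$, a fixed pattern, and fixed bits for the talkers. For timer $j$, he chooses $c^j$ if $w^j=0$, and $\bar c^j$ otherwise. As the actions are not regular, every active player receives the bit chosen for him, so this is a copy. The two continuations occur in it at the points $(0,0,0)$ and $(1,1,1)$ of~$F$.

Call two regular cells of $h$ adjacent if they share a node, and call the connected components \emph{clusters}. The values of $n^4$ at adjacent cells differ by at most~$4$, since both are within $2$ of the number at the shared node. Player~4 has only three nodes, so $n^4$ varies by at most $8$ within a cluster. If $n^4\le11$ at one cell, then $n^4\le19$ throughout its cluster. If $n^4\ge12$ there, then $n^4\ge4$ throughout. So the preferred bit of a cell is permitted on its whole cluster. Distinct clusters share no node. Hence sound assignments exist, and one can be chosen to give any specified regular cell its preferred bit.

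Fix a cell $w_*$ that is not regular, and let $w$ be any cell, with trace~$\varphi$. If $w$ is regular, choose a sound assignment that gives it its preferred bit. By Lemma~\ref{lem:refine}, $\varphi^+$ is linked to a continuation of the trace of~$w_*$. If $w$ is not regular, any sound assignment gives the same conclusion, because all continuations of $\varphi$ are linked. Since all continuations of the trace of $w_*$ are linked as well, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repeated}]
By Theorem~\ref{thm:loops} and Lemma~\ref{lem:seven-yes}, it suffices to show that the fixed profile is not a detection strategy when $L$ is not contractible.

Let $\theta_t$ be the trace of the idle play after $t$ rounds. Extend this history by letting player~0 play each cell of $\Delta_0$ in turn. By (S2), we obtain a copy at time $t+1$. It has trace $\theta_t^+$ at $(0,0,0)$, and trace $\theta_{t+1}$ at $(1,1,1)$. So $\theta_t^+$ and $\theta_{t+1}$ are linked.

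Put $\varphi_1=\theta_0^+$ and $\varphi_{t+1}=\varphi_t^+$. By Lemma~\ref{lem:link} and induction, $\varphi_t$ is linked to $\theta_t$ for all $t\ge1$. In particular, it is the trace of a $0$-history. By K\"onig's lemma, some play following $s^{-0}$ has all the traces~$\varphi_t$. It deviates, since $\varphi_1\neq\theta_1$. Each of its prefixes is connected to a prefix of the idle play by steps $\sim^4,\sim^5,\sim^6$. So $D^0$ never becomes common knowledge.
\end{proof}

\subsection{Synthesis for identification}

Fix an arbitrary repeated game with $n$ players. Identification can fail because a group of players never notices a deviation, or because it never tells two suspects apart. We show that these are the only obstacles.

Let $P\subseteq A$. A nonempty set $S\subseteq I\setminus\{k\}$ is \emph{blind to $k$ on~$P$} if, for all $a\in P$ and $\bar a\in A$ with $\bar a^S=a^S$, there is $c\in A^k$ such that
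\[
\beta^S(c,\bar a^{-k})=\beta^S(a).
\]
For $k\neq l$, a nonempty set $S\subseteq I\setminus\{k,l\}$ \emph{confuses} $k$ and $l$ if, for all $a,\bar a\in A$ with $a^S=\bar a^S$, there are $c\in A^k$ and $\bar c\in A^l$ such that
\[
\beta^S(c,a^{-k})=\beta^S(\bar c,\bar a^{-l}).
\]
We call $P$ \emph{transparent} if every $a\in P$ satisfies the following, for all players $k$ and all actions $c\neq a^k$.
\begin{enumerate}[(T1)]
\item If $S$ is blind to $k$ on $P$, then $\beta^S(c,a^{-k})\neq\beta^S(a)$.
\item If $S$ confuses $k$ and $l$, then $\beta^S(c,a^{-k})\neq\beta^S(\bar c,a^{-l})$ for all $\bar c\in A^l$.
\end{enumerate}

\begin{theorem}\label{thm:identify}
In a repeated game, the following hold.
\begin{enumerate}[\rm(i)]
\item The profiles that occur infinitely often in the outcome of an identification strategy form a transparent set.
\item If the profiles of a periodic play in $W$ form a transparent set, one can construct a finite-state identification strategy with this outcome. Under it, the other players know the deviator within a bounded number of rounds of his first deviation.
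\item For prefix-independent B\"uchi targets, the existence of an identification strategy is decidable in polynomial time. If one exists, a finite-state one can be constructed.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $P$ be the set of recurring profiles. If (T1) fails, let $k$ play $c$ at an occurrence of $a$ after which the outcome uses only profiles of~$P$. As long as the members of $S$ have the same views as on the outcome, they play as on the outcome. Blindness then lets $k$ preserve this for one more round. So they never know~$D^k$.

If (T2) fails, an occurrence of $a$ gives a $k$-deviation and an $l$-history that no member of $S$ can distinguish. The members of $S$ play the same actions at both. As $S$ confuses $k$ and $l$, the two histories can be extended by one round with the same property, and so on forever. Again, no member of $S$ ever knows~$D^k$.

(ii) Let $\pi$ be the periodic play and $P$ its set of profiles. A player is \emph{alerted} once he has received an observation different from the one on~$\pi$. Until then, he follows~$\pi$. The periods of $\pi$ are used alternately for \emph{alarm} and for \emph{inquiry}.

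The alarm periods cycle through all pairs $(k,S)$ in which $S\subseteq I\setminus\{k\}$ is nonempty and not blind to $k$ on~$P$. For each pair, fix profiles $a\in P$ and $\bar a$ that witness this. Throughout the period of that pair, every alerted player $j$ plays~$\bar a^j$.

Suppose that $k$ has deviated, and let $U$ be the set of other players who are not yet alerted. None of them noticed the first deviation. So by (T1), $U$ is empty or not blind to~$k$. In the second case, suppose that $U$ stays unchanged until the period of $(k,U)$ reaches a round in which $\pi$ prescribes~$a$. The players other than $k$ then play $\bar a^{-k}$, and some member of $U$ is alerted, whatever $k$ does. Thus $U$ shrinks in every full cycle. We obtain a computable bound $d$ such that all players other than $k$ are alerted within $d$ rounds of the first deviation. This bound does not depend on what alerted players do during inquiry.

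The inquiry rounds are grouped into consecutive \emph{sessions} of fixed length. A player takes part in every session that starts after he is alerted, and follows $\pi$ in other inquiry rounds. He begins each session with a \emph{record}, a bit string of fixed length that encodes his first unexpected observation and its round modulo $2d+1$.

A session has $n$ stages. A stage has one round for every way of choosing, for each player $j$, a position in his record and a map $\{0,1\}\to A^j$. In that round, $j$ applies his map to the bit at his position and plays the result. At the end of the stage, he appends his observations from its rounds to his record, in a fixed-length code.

Suppose that $j$ follows his strategy and is alerted in round~$u$. We claim that he knows the deviator at the end of the first session that starts after round $u+d$. Otherwise, he has the same view at that time in a $k$-deviation $\tau$ and an $l$-deviation $\bar\tau$, where $j,k,l$ are distinct. Both first deviations occur between rounds $u-d$ and~$u$. So in both histories, all players other than the deviator are alerted between rounds $u-d$ and $u+d$, and take part in the session.

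Let $S_r$ be the set of players outside $\{k,l\}$ whose records after $r$ stages are equal in $\tau$ and~$\bar\tau$. Then $j\in S_{r+1}\subseteq S_r$ for $r<n$. Each member of $S_0$ is alerted in the same round of both histories, since the two rounds are congruent modulo $2d+1$ and at most $2d$ apart. He is also alerted by the same observation.

By symmetry, assume that the first deviation of $k$, in round $t$, is not later than that of~$l$. The members of $S_0$ receive the same observations in round $t$ of both histories. By (T2), applied to this round, no subset of $S_0$ confuses $k$ and~$l$.

For $r<n$, take profiles $a,\bar a$ witnessing that $S_r$ does not confuse $k$ and~$l$. Some round of stage $r+1$ produces $a^{-k}$ in $\tau$ and $\bar a^{-l}$ in~$\bar\tau$. To see this, give each $i\in S_r$ the constant map $a^i=\bar a^i$, give $l$ the constant map~$a^l$, and give $k$ the constant map~$\bar a^k$. Every other player has different records in the two histories, so a suitable position and map give him the required pair of actions. In this round, some member of $S_r$ receives different observations in $\tau$ and~$\bar\tau$. Hence $S_{r+1}\subsetneq S_r$ for every $r<n$, which contradicts $j\in S_n$.

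The strategies need only a periodic clock and bounded records, so they are finite-state.

(iii) Dropping players with a single action from a blind or confusing set preserves its property, as long as the set stays nonempty. In (T1) and (T2), it is therefore enough to consider singletons and sets of players who have at least two actions. There are at most $n+|A|$ such sets, so both conditions can be checked in polynomial time.

Start with the reachable part of the B\"uchi automaton, and repeat the following until nothing changes. Delete the transitions that lie on no cycle. Then, in each strongly connected component, with set of labels $P$, delete the transitions whose label violates (T1) or (T2) relative to~$P$. Answer yes if some transition leaving an accepting state survives.

If an identification strategy exists, take an accepting run on its outcome. By~(i), the labels of its recurring transitions form a transparent set~$P_0$. These transitions are never deleted: they lie in one component, with labels $P\supseteq P_0$, and a set that is blind on $P$ is blind on~$P_0$.

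Conversely, suppose that the answer is yes. A closed walk through all transitions of a surviving component with an accepting state spells a word $\alpha$ with a transparent set of profiles. Some play with suffix $\alpha^\omega$ is accepted, so $\alpha^\omega\in W$ by prefix independence. Now apply~(ii).
\end{proof}

The polynomial bound in~(iii) concerns the decision; the strategies we construct can be much larger. When the players have a common starting time, the same sessions achieve common knowledge.

\begin{corollary}\label{cor:alarm}
Consider repeated games in which every change in the action of one player changes the observation of every other player. For these games and arbitrary B\"uchi targets, the existence of a detection strategy is decidable in polynomial time. If one exists, a finite-state one can be constructed.
\end{corollary}

\begin{proof}
The argument for the necessity of (T2) applies to every profile of the outcome, recurring or not. Conversely, suppose that $W$ contains a play all of whose profiles satisfy~(T2). This can be checked in polynomial time, and the play can be taken to be ultimately periodic. Let the players follow it. A first deviation alerts all other players in the same round, and they run a single session at once, with their unexpected observations as records. As in the proof of Theorem~\ref{thm:identify}(ii), each knows the deviator when the session ends. They name him in that round, and Lemma~\ref{lem:verdict} applies.
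\end{proof}

\section{Conclusion}

When the players assume that at most one of them deviates, perfect monitoring of states does not make detection decidable. The fact to be discovered has finitely many possible values, but the players' uncertainty about each other's views can grow without bound. Individual knowledge concerns pairs of histories, and in a repeated game these pairs can be separated one after another. Common knowledge concerns chains of histories, which each new opportunity to deviate makes longer.

Two questions remain open. We do not know whether detection is decidable for repeated games with four, five or six players. Our algorithm for identification also leaves out targets that are not prefix-independent, where a profile needed for communication may be available only finitely often.

\end{document}
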